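\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{lemma}{\normalfont\textbf{Lemma}}
\newtheorem{theorem}{\normalfont\textbf{Theorem}}
\newtheorem{proposition}{\normalfont\textbf{Proposition}}
\newtheorem{definition}{\normalfont\textbf{Definition}}
\newtheorem{remark}{\normalfont\textbf{Remark}}
\newcommand{\one}{\mathbf 1_n}
\newcommand{\zero}{\mathbf 0_n}
\newcommand{\cU}{\mathcal U}
\newcommand{\RE}{\mathcal R_{\mathrm E}}
\newcommand{\Rm}{\mathcal R_{\max}}
\newcommand{\rE}{r_{\mathrm E}}
\newcommand{\rF}{r_{\mathrm F}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Worst-Case Thresholds for Eradication by Slow Opinion Feedback in a Networked SIS Model with Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

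\begin{document}
\maketitle

\begin{abstract}
This paper asks how strongly communities must react to a susceptible--infected--susceptible (SIS) epidemic with higher-order transmission in order to eradicate it. The reaction is measured by a gain, the relative increase of the recovery rate under full concern. For the epidemic--opinion model of Samadi, Caiza, Gracy, and Par\'e, we find the least gain that eradicates from every initial state on every network with prescribed bounds on the weighted degrees. The answer holds up to constant factors, for all transmission parameters off three boundary curves. On reciprocal networks, this gain stays bounded as opinions become slow exactly when an equal-area condition holds. On directed networks, it stays bounded only when no feedback is needed at all. The obstruction is a circulating wave of infection, which we construct on specially designed networks whose only equilibrium is healthy and locally stable. The upper bound for reciprocal networks is explicit and allows heterogeneous rates and signed, switching opinions.
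\end{abstract}

\section{Introduction}

In the networked SIS model with pairwise contacts, a spectral radius decides whether the disease dies out \cite{ly}. Group interactions break this principle, since a stable endemic state can coexist with a stable healthy state \cite{iacopini,cb}. Public concern therefore has a new role to play. In the pairwise epidemic--opinion model of \cite{she}, a disease that cannot invade a skeptical population disappears whatever people believe. With higher-order transmission, such a disease can sustain itself once established, and the reaction of the population may be what removes it.

Samadi, Caiza, Gracy, and Par\'e \cite{source} combined the models of \cite{she} and \cite{cb}. They proved a global eradication condition, and they analyzed bistability on the synchronous set of a homogeneous network. Their eradication condition treats every community as maximally skeptical, so it does not measure the benefit of feedback. They list stability off the synchronous set and time-scale separation as future work. For a related model with instantaneous risk perception, simulations and mean-field analysis indicate that a strong reaction removes the bistable region entirely \cite{mkb}. We ask when this conclusion survives if concern takes time to build up.

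Let $\gamma$ be the ratio of the opinion time scale to the infectious period, and let $\kappa$ bound the weighted degrees of the opinion graph. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item For reciprocal networks, we introduce an energy reproduction number $\RE$. If $\RE<1$, an explicit gain, independent of $\gamma$ and of the network size, eradicates the disease (Theorem~\ref{thm:energy}).
\item We construct networks on which the infection circulates forever under a gain of order $\gamma$, for large $\gamma$, although there is no endemic equilibrium (Theorem~\ref{thm:waves}). Directed examples exist whenever the scalar model without feedback is bistable. Beyond an equal-area threshold, there are reciprocal examples that satisfy the homogeneity assumption of \cite{source} and on which every synchronous solution dies out.
\item Off three boundary curves, we show that the worst-case gain is zero, of order $1+\kappa$, of order $1+\kappa+\gamma$, or infinite. We locate the transitions exactly, for reciprocal and for directed networks (Theorem~\ref{thm:main}).
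\end{enumerate}

Several ingredients have precedents. Equal-area rules govern bistable fronts \cite{fm}, and reciprocity limits threshold contagion \cite{morris}. Our potential and the windowed chain in Lemma~\ref{lem:amp} are adapted from spatially coupled codes \cite{kru,yedla}. Those results concern monotone dynamics, whereas lagged feedback destroys both monotonicity and the decrease of the potential. Circulation behind a recovering medium is the re-entry mechanism of excitable tissue \cite{wr}, and the restoration of signals by threshold elements goes back to \cite{vn}.

\textit{Notation:}
We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Vector inequalities are componentwise, $\ll$ is strict in every component, and $\rho(\cdot)$ is the spectral radius. For $s\in[0,1)$, set
\[
\varphi(s)=\frac{s}{1-s},\qquad U(s)=\int_0^s\varphi=-s-\log(1-s).
\]
The power series show that $s^2\le 2U(s)\le s\varphi(s)$.

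\section{Model Formulation}

\subsection{Coupled Dynamics}

Community $i\in[n]$ has an infected fraction $x_i\in[0,1]$, an opinion $o_i\in[-0.5,0.5]$, and a level of concern $z_i=o_i+0.5$. The model of \cite{source} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_i&=-[\gamma+(\gamma_i-\gamma)z_i]x_i+(1-x_i)\tilde\beta_{i1}(z_i)(Ax)_i\nonumber\\
&\quad+(1-x_i)\tilde\beta_{i2}(z_i)\,x^\top B_ix,\\
\dot o_i&=x_i-z_i+\sum_j\bar a_{ij}\big(\mathrm{sgn}_m(o_i)|o_j|-o_i\big),\label{eq:op}
\end{align}
\end{subequations}
where $\tilde\beta_{iq}(z)=\beta_{iq}-(\beta_{iq}-\beta_q^{\min})z$. The rates satisfy $\gamma_i\ge\gamma>0$ and $\beta_{iq}\ge\beta_q^{\min}\ge0$; our $\gamma$ is $\gamma^{\min}$ in \cite{source}. The matrices $A=[a_{ij}]$, $B_i=[b_{ijk}]$, and $[\bar a_{ij}]$ are nonnegative, and the last is symmetric. The function $\mathrm{sgn}_m$ equals $1$ on $[0,\infty)$ and $-1$ elsewhere.

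Solutions are absolutely continuous and satisfy \eqref{eq:model} almost everywhere. They remain in the stated ranges \cite[Lemma~1]{source}. A system \emph{eradicates} if $x(t)\to\zero$ along every solution.

\begin{definition}[Gain, pressure, and degrees]
The \emph{gain} of community $i$ is $K_i=\gamma_i/\gamma-1$, and its \emph{pressure} is
\[
p_i(x)=\gamma^{-1}\big(\beta_{i1}(Ax)_i+\beta_{i2}\,x^\top B_ix\big).
\]
The \emph{degrees} of a pressure are the sum of its linear coefficients and the sum of its quadratic coefficients. A system has \emph{degrees at most} $(\lambda_1,\lambda_2,\kappa)$ if every $p_i$ has degrees at most $(\lambda_1,\lambda_2)$ and $\sum_j\bar a_{ij}\le\kappa$ for every $i$. It is \emph{homogeneous} if all communities have the same rates and all pressures have the same degrees.
\end{definition}

\begin{definition}[Reciprocity]
A system is \emph{reciprocal} if there are weights $\pi_i>0$ for which $\pi_i\beta_{i1}a_{ij}$ and $\pi_i\beta_{i2}b_{ijk}$ are symmetric in their indices. Equivalently, $\pi_ip_i=\partial_iH$ for a polynomial $H$ with $H(\zero)=0$.
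\end{definition}

The weights can be read as population sizes. Weighted undirected hypergraphs with common transmission rates are reciprocal. As in \cite{source}, indices may be repeated.

\subsection{Threshold Quantities}

Throughout, $\lambda_1\ge0$ and $\lambda_2>0$ are fixed, $\Lambda=\lambda_1+\lambda_2$, and all systems have degrees at most $(\lambda_1,\lambda_2,\kappa)$. Put $f(s)=\lambda_1s+\lambda_2s^2$, $F(s)=\int_0^sf$, and
\begin{equation}\label{eq:r}
\rF=\sup_{0<s<1}\frac{f(s)}{\varphi(s)},\qquad
\rE=\sup_{0<s<1}\frac{F(s)}{U(s)}.
\end{equation}
Then $\lambda_1\le\rE\le\rF$. For $\lambda_1<1$, the scalar model without feedback has a fold at $\rF=1$. At $\rE=1$, the two regions enclosed by the graphs of $f$ and $\varphi$ have equal area.

\begin{definition}[Critical gain]
$K_{\rm dir}(\gamma,\kappa)$ is the infimum of all $K\ge0$ such that every system of any size with baseline rate $\gamma$, degrees at most $(\lambda_1,\lambda_2,\kappa)$, and $\min_iK_i\ge K$ eradicates. The number $K_{\rm rec}(\gamma,\kappa)$ is defined in the same way for reciprocal systems.
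\end{definition}

From now on, time is measured in units of $1/\gamma$. Large $\gamma$ then means slow opinions. Let $w_i=K_iz_i$. The factor multiplying $\bar a_{ij}$ in \eqref{eq:op} is at least $-z_i$, so for every sign pattern
\begin{align}
\dot x_i&\le-(1+w_i)x_i+(1-x_i)p_i(x),\label{eq:x}\\
\gamma\dot z_i&\ge x_i-(1+\kappa)z_i.\label{eq:z}
\end{align}

\begin{lemma}[Comparison]\label{lem:comp}
Every solution has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $x(t_0)\le y\ll\one$ and $p_i(y)\le\varphi(y_i)$ for all $i$, then $x(t)\le y$ for $t\ge t_0$.
\item If $(1-s)(\lambda_1+\lambda_2s)<1$ for $0\le s\le\max_ix_i(t_0)$, then $x(t)\to\zero$ exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:x}, $x$ is a subsolution of $\dot y_i=-y_i+(1-y_i)p_i(y)$, which is cooperative on $[0,1]^n$. Apply Kamke's comparison principle \cite{smith}. In (i), the supersolution is the constant $y$. In (ii), it is $s(t)\one$, where $\dot s=-s+(1-s)f(s)$.
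\end{proof}

\section{Eradication by Opinion Feedback}

\subsection{Arbitrary Networks}

Slow feedback need not limit the peak of an outbreak, but it does limit the time average.

\begin{lemma}[Time averages]\label{lem:avg}
Let $m_i$ be the average of $x_i$ over an interval of length $T$, and let $m=\max_im_i$. Then
\begin{equation}\label{eq:avg}
m_i+\frac{K_i\,m_i^2}{1+\kappa+2\gamma/T}\le\Lambda m+\frac1T.
\end{equation}
If all $K_i\ge K>0$, then $m\le m^*(T)$, where the function $m^*$ depends only on $(K,\kappa,\gamma,\Lambda)$ and tends to $(1+\kappa)(\Lambda-1)_+/K$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Take the interval to be $[0,T]$, let $\delta=(1+\kappa)/\gamma$, and solve $\dot v=\delta(x_i-v)$ with $v(0)=0$. By \eqref{eq:z}, $z_i\ge v/(1+\kappa)$. Moreover,
\[
\int x_i=\int v+\frac{v(T)}\delta,\qquad
\int x_iv=\int v^2+\frac{v(T)^2}{2\delta}.
\]
The Cauchy--Schwarz inequality gives $(\int x_i)^2\le(T+2/\delta)\int x_iv$. Hence the average of $w_ix_i$ is at least the second term of \eqref{eq:avg}. The average of $p_i$ is at most $\Lambda m$, because $x_jx_k\le x_j$. Integrating \eqref{eq:x} proves \eqref{eq:avg}. For the last claim, choose $i$ with $m_i=m$ and solve the quadratic inequality.
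\end{proof}

\begin{proposition}[Two sufficient gains]\label{prop:two}
Let $\lambda_1<1$ and $K=\min_iK_i$.
\begin{enumerate}[label=(\roman*)]
\item If $K>(1+\kappa)\lambda_2(\Lambda-1)_+/(1-\lambda_1)$, then every equilibrium has $x=\zero$, and $x(t)\to\zero$ along every solution with $x_1\equiv\dots\equiv x_n$.
\item If $K>(1+\kappa+2\gamma)(1+\Lambda)^3\lambda_2^2/(1-\lambda_1)^2$, then the system eradicates.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comp}(ii), it suffices to find one time at which $\max_ix_i<(1-\lambda_1)/\lambda_2$. In (i), $m^*(T)$ is below this value for large $T$. A constant or synchronous solution satisfies $\max_ix_i\le m$ at some time.

In (ii), use the interval $[0,1]$. Then $m^2\le(1+\Lambda)(1+\kappa+2\gamma)/K$. Averaging $x_i(1)\le x_i(t)+\int_0^1p_i$ over $t$ gives $x_i(1)\le(1+\Lambda)m<(1-\lambda_1)/\lambda_2$.
\end{proof}

Thus equilibria and synchronous solutions suggest that the speed of opinions is irrelevant, whereas the global bound grows with $\gamma$. The rest of the paper decides which of these predictions is correct.

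\subsection{Reciprocal Networks}

Let $\Rm=\rho([\beta_{i1}a_{ij}/\gamma])\le\lambda_1$, as in \cite{source}. For a reciprocal system, define $\cU(x)=\sum_i\pi_iU(x_i)$ and the \emph{energy reproduction number}
\[
\RE=\sup\{H(x)/\cU(x):x\in[0,1)^n,\ x\ne\zero\}.
\]
Letting $x\to\zero$ along a Perron vector gives $\Rm\le\RE$. The arithmetic--geometric mean inequality, applied to each monomial, gives $H(x)\le\sum_i\pi_iF(x_i)$. Hence $\RE\le\rE$.

\begin{theorem}[Eradication at every time scale]\label{thm:energy}
Consider a reciprocal system with $\RE<1$. If
\begin{equation}\label{eq:gain}
K\coloneqq\min_iK_i>\frac{(1+\kappa)\,\lambda_2(\Lambda-1)_+}{(1-\Rm)(1-\RE)},
\end{equation}
then the system eradicates. If $x(0)\ll\one$, then $\cU(x(t))\le Ce^{-ct}\cU(x(0))$, where $C,c>0$ depend only on $\gamma$ and the scalars in \eqref{eq:gain}.
\end{theorem}

\begin{proof}
By \eqref{eq:x}, $x(t)\ll\one$ for $t>0$. Fix $t_0$ with $x(t_0)\ll\one$. We first enclose the entire future of the solution. Let $y$ minimize $\cU-H$ over $\{y:x(t_0)\le y\ll\one\}$. A minimizer exists because $U(s)\to\infty$ as $s\to1$. Each coordinate of $y$ may be increased, so $\varphi(y_i)\ge p_i(y)$. Lemma~\ref{lem:comp}(i) and minimality give
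\begin{equation}\label{eq:barrier}
x(t)\le y\ \ (t\ge t_0),\qquad(1-\RE)\,\cU(y)\le\cU(x(t_0)).
\end{equation}

The linear part of $p$ is self-adjoint for the weights $\pi_i$. Together with $3x_ix_jx_k\le x_i^3+x_j^3+x_k^3$, this yields
\[
\sum_i\pi_ix_ip_i(x)\le\Rm\sum_i\pi_ix_i^2+\lambda_2\sum_i\pi_ix_i^3.
\]
Multiply \eqref{eq:x} by $\pi_i\varphi(x_i)$ and sum. Since $x_i^3\le2U(y_i)x_i$,
\[
\frac{d}{dt}\cU(x)\le-2(1-\Rm)\,\cU(x)+2\lambda_2\sum_i\pi_iU(y_i)x_i.
\]
The last sum is linear in $x$ with constant coefficients, so Lemma~\ref{lem:avg} controls its average. Integrate over $[t_0+T,t_0+2T]$ and use \eqref{eq:barrier}. At some time $t_1$ in this interval,
\[
\cU(x(t_1))\le\frac{\lambda_2m^*(T)+1/(2T)}{(1-\Rm)(1-\RE)}\;\cU(x(t_0)).
\]
By \eqref{eq:gain}, the factor is below one for some large $T$ that does not depend on $t_0$. Repeat the argument from $t_1$. Between consecutive times, \eqref{eq:barrier} bounds the growth of $\cU$ by $1/(1-\RE)$. Exponential decay follows.
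\end{proof}

\section{Persistence Without Endemic Equilibria}

In this section, $\lambda_1<1<\rF$. There are then numbers $0<\sigma_-<\sigma_+<1$, with $\sigma_-+\sigma_+=1-\lambda_1/\lambda_2$, such that
\begin{equation}\label{eq:factor}
\varphi(s)-f(s)=\frac{\lambda_2\,s(s-\sigma_-)(s-\sigma_+)}{1-s}.
\end{equation}
In particular, $\rE>1$ if and only if $U(\sigma_+)<F(\sigma_+)$.

\begin{theorem}[Circulating waves]\label{thm:waves}
Let $\lambda_1<1<\rF$. There are constants $K_0>0$ and $\eps_0,\nu\in(0,1]$, depending only on $(\lambda_1,\lambda_2)$, such that the following holds whenever $K_0\le K\le\eps_0\gamma$.
\begin{enumerate}[label=(\roman*)]
\item There is a system with degrees at most $(\lambda_1,\lambda_2,0)$ and gains in $\{\nu K,K\}$ such that, on a nonempty open set of initial states,
\[
\max_ix_i(t)\ge\sigma_-\quad\text{for all }t\ge0.
\]
\item If $\rE>1$, there is such a system that is reciprocal and homogeneous, with all gains equal to $K$ and all pressures of degrees exactly $(\lambda_1,\lambda_2)$.
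\end{enumerate}
In both cases, $(\zero,-0.5\one)$ is the only equilibrium, and it is locally exponentially stable. In (ii), every synchronous solution dies out. The common rates $\beta_{iq}>0$ and the rates $\beta_q^{\min}\in[0,\beta_{iq}]$ may be prescribed arbitrarily.
\end{theorem}

We specify the networks through their pressures, from which $A$ and $B_i$ are read off. There are no opinion edges, so $\gamma\dot z_i=x_i-z_i$. We work in the set $x\le\sigma_+\one$, which is invariant by Lemma~\ref{lem:comp}(i). All gains will be at least one, so $\tilde\beta_{iq}(z_i)\ge(1-w_i)\beta_{iq}$. With $M=2\varphi(\sigma_+)$, it follows that
\begin{equation}\label{eq:two}
p_i-\varphi(x_i)-Mw_i\le\frac{\dot x_i}{1-x_i}\le p_i-(1+w_i)\varphi(x_i).
\end{equation}

\subsection{Building Blocks}

The wave will pass around a ring of communities called \emph{latches}. A latch has a state $x$, a \emph{supply} input $u$, and a \emph{trigger} input $v$. It ignites when triggered and then holds its infection. The concern accumulated in this way prevents a second ignition for a long time.

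\begin{lemma}[Latch]\label{lem:latch}
There are levels $0<s_0<\sigma_-<s_1<s_2<\sigma_+$, a number $\omega>0$, and a pressure $P(x,u,v)$ of degrees $(\lambda_1,\lambda_2)$ such that, for all small $\zeta>0$ and $h=\sigma_+-\zeta$,
\begin{align}
P(s,h,h)&>\varphi(s)\quad(0\le s\le s_2),\tag{L1}\\
P(s,h,0)&>\varphi(s)+2M\omega\quad(s_1\le s\le s_2),\tag{L2}\\
P(s_0,\sigma_+,\sigma_+)&<(1+\omega)\varphi(s_0),\tag{L3}\\
P(s_0,\sigma_+,\zeta)&<\varphi(s_0).\tag{L4}
\end{align}
If $\rE>1$, then $P$ can be chosen independent of $u$.
\end{lemma}

\begin{proof}
By continuity, we may take $\zeta=0$. Fix $s_1<s_2$ in $(\sigma_-,\sigma_+)$ and $\vartheta>0$ with $(1-\vartheta)f(\sigma_+)>f(s_2)$. For $\alpha\in(0,1)$, let
\[
P=(1-\alpha)f(x)+\alpha\big[(1-\vartheta)f(u)+\vartheta f(v)\big].
\]
On $[s_1,s_2]$ we have $P(s,\sigma_+,0)\ge f(s)>\varphi(s)$, so (L2) holds with $\omega$ independent of $\alpha$. Let $\alpha^*\in(0,1)$ be the maximum of $(\varphi-f)/(f(\sigma_+)-f)$ on $[0,\sigma_-]$, attained at an interior point $s_0$. Then (L1) holds for $\alpha>\alpha^*$. At $\alpha=\alpha^*$ we have $P(s_0,\sigma_+,\sigma_+)=\varphi(s_0)$, which gives (L3) and (L4). Both persist for $\alpha$ slightly above $\alpha^*$.

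Now let $\rE>1$. We claim that $a\coloneqq\sigma_-/\sigma_+<9/16$. Otherwise $\sigma_+\le1/(1+a)\le16/25$, and \eqref{eq:factor} gives
\begin{align*}
\frac{U(\sigma_+)-F(\sigma_+)}{\lambda_2\sigma_+^4}
&=\int_0^1\frac{t(1-t)(a-t)}{1-\sigma_+t}\,dt\\
&\ge\frac1{16}\sum_{k\ge0}\frac{(4-7k)\,\sigma_+^k}{(k+2)(k+3)(k+4)}.
\end{align*}
The coefficient of $\sigma_+^k$ in the sum is $1/6$ for $k=0$ and at least $-1/12$ for $k\ge1$. The sum is therefore at least $1/6-4/27>0$, which contradicts $\rE>1$.

Take $P=f(x)+\alpha\lambda_2(v^2-x^2)$. The argument for (L1), (L3), and (L4) is unchanged, with
\[
\alpha^*=\max_{0\le s\le\sigma_-}\frac{s(\sigma_--s)}{(1-s)(\sigma_++s)}
\le\frac{\sigma_+(\sqrt{1+a}-1)^2}{1-\sigma_-}.
\]
Since $a<9/16$, we have $\sqrt{1+a}-1<1-\sqrt a$. Hence $\alpha^*<\bar\alpha\coloneqq\sigma_+(1-\sqrt a)^2/(1-\sigma_-)<1$. At $s=\sqrt{\sigma_-\sigma_+}$, formula \eqref{eq:factor} gives $f(s)-\varphi(s)\ge\bar\alpha\lambda_2s^2$. Thus (L2) holds on a short interval around this point, with one $\omega$ for all $\alpha$ near $\alpha^*$.
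\end{proof}

The second block restores signal levels. Let $P^{\rm in}$ be a nonnegative combination of terms $f(x_j)$ with total weight at most one. Fix \emph{thresholds} $c<c'$ with $c'>f(\sigma_-)$. A \emph{gate} is a chain of communities in which the first has pressure $\theta P^{\rm in}$ and each later one has pressure $f(x_{i-1})$. Its output is the state of its last community.

\begin{lemma}[Gate]\label{lem:gate}
For small $\zeta>0$, there are $\theta\in(0,1]$, a chain length, and levels $0<l_i<\sigma_-<h_i<\sigma_+$, ending with $\zeta$ and $h$, such that
\begin{gather*}
\theta c<\varphi(l_1),\qquad\theta c'>\varphi(h_1),\\
f(l_i)<\varphi(l_{i+1}),\qquad f(h_i)>\varphi(h_{i+1}).
\end{gather*}
\end{lemma}

\begin{proof}
Choose $\theta$ with $\theta c<\varphi(\sigma_-)<\theta c'$, and take $l_1,h_1$ near $\sigma_-$. Iterate $s\mapsto\frac12(s+\varphi^{-1}(f(s)))$. By \eqref{eq:factor}, the two orbits satisfy the inequalities and converge to $0$ and $\sigma_+$. Stop when they have passed $\zeta$ and $h$, and replace the last two levels by these values.
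\end{proof}

In a reciprocal network, a community can listen to another with little effect in return only if it is much smaller. Weights therefore decrease along gates and latches. The third block carries the infection back to large communities. For a sequence $x$ indexed by $\mathbb Z$, set $\langle x\rangle_j=W^{-1}\sum_{i=j}^{j+W-1}x_i$ and
\begin{equation}\label{eq:amp}
P_i(x)=\frac1W\sum_{j=i-W+1}^{i}\varrho^{\,j-i}f(\langle x\rangle_j).
\end{equation}

\begin{lemma}[An advancing profile]\label{lem:amp}
Let $\rE>1$. There are integers $W\ge2$ and $D$, a rational $\varrho>1$, and a sequence $\psi\ge0$ supported in $[D]$, such that $\bar\psi\coloneqq\max_i\psi_i\in(\sigma_-,\sigma_+)$ and
\begin{equation}\label{eq:shift}
P_{i+1}(\psi)>\varphi(\psi_i)\quad\text{whenever }\psi_i>0.
\end{equation}
\end{lemma}

\begin{proof}
By continuity, we may take $\varrho=1$. Choose $W$ with $U(\sigma_+)-F(\sigma_+)+2\Lambda\sigma_+/W<0$. Let $\psi$ minimize
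\[
\sum_i\Big(U(x_i)+\frac{2\Lambda}Wx_i\Big)-\sum_jF(\langle x\rangle_j)
\]
over sequences with values in $[0,1)$ and support in $[D]$. For large $D$, the sequence equal to $\sigma_+$ on $[D]$ gives a negative value, so $\psi\ne0$. Wherever $\psi_i>0$, stationarity gives $P_i(\psi)=\varphi(\psi_i)+2\Lambda/W$. Since $|P_{i+1}-P_i|\le\Lambda/W$, this proves \eqref{eq:shift}. It also gives $f(\bar\psi)>\varphi(\bar\psi)$, so $\bar\psi\in(\sigma_-,\sigma_+)$.
\end{proof}

An \emph{amplifier} consists of sites $1,\dots,\ell+D$ with pressures \eqref{eq:amp}. Here $x_i$ stands for the input if $i\le0$, and for zero if $i>\ell+D$. The output is $x_\ell$.

A community is \emph{low} if $x_i\le l_i$ and \emph{high} if $x_i\ge h_i$. We set $l_i=s_0$ for latches and $l_i=\zeta$ for amplifier sites. A set of communities is low or high if all its members are.

\subsection{Two Ring Networks}

Both networks contain $Q$ identical \emph{modules}, indexed modulo $Q$, whose communities have gain $K$. Module $k$ consists of a latch $L_k$ and a \emph{line}. The line starts with a gate with input $f(L_k)$ and thresholds $f(s_1),f(s_2)$. The output of the line is the trigger of $L_{k+1}$. The name of a latch or gate also denotes its output.

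\emph{Network for (ii).} The latches have no supply input. Each line continues with an amplifier, followed by a gate with input $f(x_\ell)$ and thresholds $f(\zeta),f(\bar\psi)$. We take $\zeta$ so small that $h>\bar\psi$.

\emph{Network for (i).} Each line continues with $\ell$ further communities, each with pressure $f(x_{i-1})$ and levels $\zeta,h$. A latch may now be unable to hold without its supply, and Lemma~\ref{lem:avg} rules out a permanently infected supply. We therefore use overlapping teams that take turns.

Fix an integer $N$ with $\frac N{N+1}f(\sigma_+)>f(\sigma_-)$. Add a gate $G_k$ with input $f(L_k)$ and thresholds $f(s_1),f(s_2)$. Add also a gate $X_S$ for every $S\subset\mathbb Z_Q$ with $1\le|S|\le2N$, and write $S-1=\{k-1:k\in S\}$.
\begin{itemize}
\item If $|S|\le N$, the input of $X_S$ is
\[
\frac N{N+1}f(X_{S\cup(S-1)})+\frac1{N(N+1)}\sum_{k\in S}f(G_k),
\]
with thresholds $\frac{Nf(\sigma_+)+f(\zeta)}{N+1}$ and $\frac{N+1/N}{N+1}f(h)$.
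\item If $|S|>N$, the input is $|S|^{-1}\sum_{k\in S}f(X_{S\setminus\{k\}})$, with thresholds $f(\zeta)$ and $\frac N{N+1}f(h)$.
\end{itemize}
These thresholds are admissible for small $\zeta$. The added \emph{supply communities} have gain $\nu K$, and the supply of $L_k$ is $X_{\{k-1,k\}}$. \emph{Team} $k$ consists of the communities in $G_k$ and in all $X_S$ with $k\in S$. Statements about teams and supply communities are void in case (ii).

\emph{Margins.} Call the pressures defined so far \emph{nominal}, and denote them by $P_i$. Consider the inequalities in Lemmas~\ref{lem:latch}--\ref{lem:amp}, together with $f(\zeta)<\varphi(\zeta)$ and $f(h)>\varphi(h)$. They hold with a common margin $3\mu>0$ that is independent of $\ell$ and $Q$. Put
\[
\omega_0=\min\{\omega,\mu/M\},\qquad T_*=\frac1{(1-\sigma_+)\mu}.
\]
The actual pressures will satisfy $|p_i-P_i|\le\mu$. Then \eqref{eq:two} gives the following rules.
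\begin{enumerate}[label=(R\arabic*)]
\item A low line stays low while its latch is at most $s_1$. A low latch stays low while its trigger is low, or while its own $w_i$ is at least $\omega$.
\item While the input of a gate is at most $c$, its communities become and stay low, one after another, in time at most $T_*$ each. While the input is at least $c'$ and they have $w_i\le\omega_0$, they become and stay high in the same way.
\item While $L_k\ge s_2$ and $w_i\le\omega_0$ on line $k$, the output of the line becomes and stays high, in time at most $T_*$ per community.
\end{enumerate}
Only the amplifier in (R3) needs comment. Let $\psi^{(j)}_i=\psi_{i+D-j}$. A high input gives $x\ge\psi^{(0)}$. If $x\ge\psi^{(j)}$ from some time on and $j<\ell+D$, then \eqref{eq:shift} and \eqref{eq:two} give $x\ge\psi^{(j+1)}$ from $T_*$ later on. One of these translates equals $\bar\psi$ at site $\ell$.

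\emph{Completion of (i).} Take $p_i=P_i$. Let $g$ be the largest gate length, and put $T_0=(1+(N+2)g)T_*$. Choose $\zeta'>\zeta$ with $f(\zeta')<\varphi(\zeta)$, and then $\ell$ with
\[
\ell\min\{T_*,(\zeta'-\zeta)/\Lambda\}\ge T_0.
\]
Each of the last $\ell$ communities of a low line stays low until its predecessor exceeds $\zeta'$, and $\dot x_i\le\Lambda$. Hence the output of a low line stays low for at least time $T_0$.

\emph{Completion of (ii).} Put $T_0=(s_1-s_0)/\Lambda$. Divide a module into $n_s$ \emph{stages}: the amplifier, and each remaining community on its own. The number $n_s$ does not depend on $\ell$. Every stage $\Sigma$ has a single input community $j(\Sigma)$, and every community is the input of at most one stage.

For a single community, let $H_\Sigma$ be the integral of $P_i$ in $x_i$ from zero. For an amplifier, let $H_\Sigma=\sum_{j=2-W}^{\ell+D}\varrho^jF(\langle x\rangle_j)$, so that $\partial_iH_\Sigma=\varrho^iP_i$. In both cases, the derivative of $H_\Sigma$ with respect to the input has degrees at most $(W\lambda_1,W\lambda_2)$.

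Set $\chi=\varrho^{-\ell/n_s}$. Give a single community the weight $\chi\pi_{j(\Sigma)}$, and give amplifier site $i$ the weight $\chi\varrho^i\pi_{j(\Sigma)}$. These weights are consistent around the ring, since $\chi^{n_s}\varrho^\ell=1$. Define
\[
H=\frac1{1+W\chi}\sum_\Sigma\chi\pi_{j(\Sigma)}H_\Sigma.
\]
Then $\partial_iH/\pi_i=(P_i+\chi E_i)/(1+W\chi)$, where $E_i$ is the input derivative of the stage that reads $i$, or zero if there is none. This pressure has degrees at most $(\lambda_1,\lambda_2)$ and differs from $P_i$ by at most $W\chi\Lambda$. Fix a multiple $\ell$ of $n_s$ with $W\chi\Lambda\le\mu/2$.

To make the degrees exact, let $e_{i1},e_{i2}\ge0$ be their deficits. Add one \emph{reservoir} community with state $x_*$, gain $K$, and weight $\pi_*$. Add to $H$ the terms
\[
\sum_i\pi_ix_i(e_{i1}x_*+e_{i2}x_*^2)+\pi_*\Big(\frac{e_{*1}x_*^2}2+\frac{e_{*2}x_*^3}3\Big),
\]
where $e_{*q}=\lambda_q-q\sum_i\pi_ie_{iq}/\pi_*$ is nonnegative for large $\pi_*$. The pressures $p_i=\partial_iH/\pi_i$ are reciprocal and have degrees exactly $(\lambda_1,\lambda_2)$.

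For both networks, set $\xi=\omega_0/(8K)$, and take $K_0$ so large that $\xi<\min_il_i$ and $\Lambda\xi\le\mu/2$. We have $p_*\le f(x_*)+2\Lambda\sum_i\pi_i/\pi_*$. Once $Q$ is fixed, we take $\pi_*$ so large that $x_*\le\xi$ is invariant. On that set, $|p_i-P_i|\le\mu$, as required.

\subsection{Circulation of the Wave}

\begin{proof}[Proof of Theorem~\ref{thm:waves}]
Let $\eps=K/\gamma\le\eps_0$, so that $\dot w_i\le\eps$ for all $i$. Let $n_0$ be the size of a module and $T_1=(n_0+1)T_*$. The constants $n_0,T_0,T_1$, and $C_1$ below, depend only on $(\lambda_1,\lambda_2)$. Put
\[
J=\lceil C_1/(\eps T_0)\rceil,\qquad Q=2Q'+J,
\]
where $Q'\ge2$ satisfies $e^{-Q'T_0/\gamma}\le\xi$, and also $Q'>N$ in case (i).

Consider initial states with $L_0\in(s_2,\sigma_+)$, with $x_i\in(h_i,\sigma_+)$ on team $0$, and with all other $x_i$ and all $z_i$ in $(0,\xi)$. They form an open set. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time from $\tau_k$ on at which $L_{k+1}\ge s_1$. Call $[\tau_k,\tau_{k+1}]$ \emph{epoch} $k$. Let $t_k'$ be the first time from $\tau_k$ on at which $L_k$ has $w_i\ge2\omega$. Let $t^\dagger\le\infty$ be the first time at which a supply community has $w_i\ge\omega_0$. We prove the following statements by induction on $k\ge0$.
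\begin{enumerate}[label=(\alph*$_k$)]
\item Module $k+1$ is low at $\tau_k$. During epoch $k$, line $k+1$ and the modules $k+2,\dots,\max\{k+Q-J,Q-1\}$ are low.
\item On $[\tau_k,\tau_k+2T_1]$, we have $w_i<\omega_0$ in modules $k$ and $k+1$ and in all supply communities.
\item Until $\min\{t_k',t^\dagger\}$, we have $L_k\ge s_1$ from $\tau_k$ on, $L_k\ge s_2$ from $\tau_k+T_*$ on, and team $k$ is high from $\tau_k+T_0$ on.
\item $T_0\le\tau_{k+1}-\tau_k\le T_1$.
\end{enumerate}
Assume them for all indices below $k$. In particular, $\tau_k<t^\dagger$.

\emph{Step 1: The infection dies behind the front.}
We claim that, if $j<k$ and $\tau_j+C_1/\eps\le\tau_k$, then
\begin{equation}\label{eq:reset}
\text{module $j$ is low on }[\tau_j+C_1/\eps,\ \tau_j+\gamma/2].
\end{equation}
By (c$_j$), the latch satisfies $\dot w_i\ge\eps(s_1-2\omega/K)\ge\eps s_1/2$ until $\min\{t_j',t^\dagger\}$, provided $K_0\ge4\omega/s_1$. We will take $C_1>4\omega/s_1$, so $t_j'\le\tau_j+4\omega/(\eps s_1)$. Since $\dot w_i\ge-w_i/\gamma$, the latch has $w_i\ge\omega$ on $[t_j',t_j'+\gamma/2]$.

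Apply \eqref{eq:avg} on $[t_j',t_j'+C/\eps]$, where $1\le C\le K_0$. Each community of the module has $m_i^2\le3(\Lambda+1)/C$. Fix $C$ so that $n_0\sqrt{3(\Lambda+1)/C}<\min_il_i$. The sum of the states of the module then has average below $\min_il_i$. Hence the whole module is low at some time in this interval. By (R1), it stays low until $t_j'+\gamma/2$. This proves \eqref{eq:reset} with $C_1=C+4\omega/s_1$.

\emph{Step 2: Proof of (a$_k$).}
Take $K_0\ge2T_1(C_1/T_0+1)$, so that $JT_1\le\gamma/2$. At time $\tau_k$, all modules named in (a$_k$) are low by (a$_{k-1}$) or the initial condition, except possibly module $k+Q-J$ when $k\ge J$. That is module $k-J$. It is low by \eqref{eq:reset}, because $\tau_k-\tau_{k-J}\in[JT_0,JT_1]$. During epoch $k$ we have $L_{k+1}\le s_1$. Applying (R1) successively along the ring gives (a$_k$).

\emph{Step 3: Decay away from the front.}
Define the \emph{support} of a community to be $\{k'\}$ if it lies in module $k'$ or in $G_{k'}$, and $S$ if it lies in $X_S$. Apart from the reservoir, a community with support $S$ reads only communities with supports in $S+\{-1,0,1\}$. Represent $k'\in\mathbb Z_Q$ in $\{j,\dots,j+Q-1\}$, and put
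\[
d_j(k')=\min\{k'-j-2,\ j+Q-J-k'\}.
\]
The \emph{depth} of a community in epoch $j$ is the minimum of $d_j$ over its support. Let $\eta=\max_il_i<\sigma_-$ and
\[
q_0=\sup_{0<y\le\eta}\frac{\varphi^{-1}(f(y))}y,\qquad q=q_0+(1-q_0)e^{-T_0}.
\]
By \eqref{eq:factor} and $\lambda_1<1$, we have $q_0<q<1$. We claim that, in every epoch $j<k$ and for every integer $a\ge0$,
\begin{equation}\label{eq:depth}
\text{depth}\ge2a+1\ \Longrightarrow\ x_i\le y_a\coloneqq\max\{\xi,\eta q^a\}.
\end{equation}

Let $a=0$. Module communities are low by (a$_j$). For a supply community and $j\ge1$, the latches in its support are low during epochs $j-1$ and $j$. Apply (R2) to their gates $G_{k'}$, and then to the gates $X_S$ with $S$ inside the support, in order of size. For $|S|\le N$, this needs no information on $X_{S\cup(S-1)}$. The process takes time less than $T_0$, so it is complete when epoch $j$ begins. For $j=0$, these gates are low from the start.

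Now suppose the depth is at least $2a+3$. The community and all its inputs are then at most $y_a$ during epochs $j-1$ and $j$. Therefore
\[
\dot x_i\le(1+f(y_a))(q_0y_a-x_i).
\]
Since epoch $j-1$ lasts at least $T_0$, we obtain $x_i\le qy_a\le y_{a+1}$ in epoch $j$. For $j=0$, use $x_i(0)<\xi$ instead. This proves \eqref{eq:depth}.

\emph{Step 4: Proof of (b$_k$).}
Let $t_0=\tau_{\max\{k-Q',0\}}$. Either $z_i(t_0)<\xi$ or $e^{-(\tau_k-t_0)/\gamma}\le\xi$. Variation of constants gives
\[
z_i(\tau_k)\le2\xi+\frac{I_i}\gamma,\qquad I_i=\int_{t_0}^{\tau_k}(x_i-\xi)_+\,dt.
\]
For $k'\in\{k,k+1\}$, we have $d_j(k')=k'-j-2$ in these epochs. By \eqref{eq:depth}, $I_i\le T_1(2+2/(1-q))$ in those two modules. There, on $[\tau_k,\tau_k+2T_1]$,
\[
w_i\le\frac{\omega_0}4+\eps T_1\Big(4+\frac2{1-q}\Big)\le\frac{\omega_0}2
\]
if $\eps_0$ is small.

Over at most $Q$ consecutive epochs, $d_j(k')$ is nonpositive at most $J+3$ times and takes each positive value at most twice. A support has at most $2N$ elements, so a supply community has
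\[
I_i\le2NT_1\Big(J+3+\frac4{1-q}\Big).
\]
Since $\eps J\le C_1/T_0+1$, the product $\eps I_i$ is bounded in terms of $(\lambda_1,\lambda_2)$. For small $\nu$, it follows that $w_i\le\omega_0/4+\nu\eps I_i+2\eps T_1<\omega_0$ on the required interval.

\emph{Step 5: Proof of (c$_k$).}
In case (ii), this follows from (L2) and \eqref{eq:two}. In case (i), the joint condition ``$L_k\ge s_2$ and team $k$ is high'' persists until $\min\{t_k',t^\dagger\}$ once it holds. Indeed, the supply of $L_k$ is then high, and every gate of the team has input at least its upper threshold. For $|S|>N$, this uses that $|S|-1$ of the sets $S\setminus\{k'\}$ contain $k$.

The joint condition holds initially for $k=0$. For $k\ge1$, statements (b$_{k-1}$)--(d$_{k-1}$) show that team $k-1$ is high on $[\tau_k,\tau_k+T_0]$. This team contains the supply of $L_k$, and it contains $X_{S\cup(S-1)}$ whenever $k\in S$ and $|S|\le N$. By (L2) and (b$_k$), $L_k$ rises to $s_2$ within time $T_*$. By (R2), $G_k$ becomes high next, then all $X_S$ with $k\in S$ and $|S|\le N$, and then those with $|S|=N+1,\dots,2N$. The total time is at most $T_0$.

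\emph{Step 6: Proof of (d$_k$).}
At $\tau_k$, line $k$ and $L_{k+1}$ are low. The lower bound follows from the delay of the line in case (i), and from $\dot x_i\le\Lambda$ in case (ii). By (b$_k$), (c$_k$), and (R3), the trigger and any supply of $L_{k+1}$ are high on $[\tau_k+n_0T_*,\tau_k+T_1]$. By (L1), $L_{k+1}$ reaches $s_1$ by the end of this interval.

This completes the induction. We have $L_k(\tau_k)\ge s_1$ and $\tau_k\to\infty$, so Lemma~\ref{lem:comp}(ii) gives $\max_ix_i(t)\ge\sigma_-$ for all $t$.

Finally, $\nu$ does not depend on $K_0$. Enlarge $K_0$ so that $\nu K_0$ exceeds both $1$ and the bound in Proposition~\ref{prop:two}(i). Then synchronous solutions die out, and every equilibrium has $z=x=\zero$. The Jacobian there is block triangular with Hurwitz diagonal blocks, because $\Rm\le\lambda_1<1$.
\end{proof}

\section{The Critical Gain}

We now combine the bounds. The constants in $\Theta(\cdot)$ depend only on $(\lambda_1,\lambda_2)$.

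\begin{theorem}[Classification]\label{thm:main}
Let $\lambda_1\ge0$ and $\lambda_2>0$, and define $\rE,\rF$ by \eqref{eq:r}. For all $\gamma>0$ and $\kappa\ge0$, the critical gains are as follows.
\[
\begin{array}{c|c|c}
\text{regime}&K_{\rm rec}(\gamma,\kappa)&K_{\rm dir}(\gamma,\kappa)\\ \hline
\rF<1&0&0\\
\rE<1<\rF&\Theta(1+\kappa)&\Theta(1+\kappa+\gamma)\\
\lambda_1<1<\rE&\Theta(1+\kappa+\gamma)&\Theta(1+\kappa+\gamma)\\
\lambda_1>1&\infty&\infty
\end{array}
\]
\end{theorem}

\begin{proof}
The first row is Lemma~\ref{lem:comp}(ii). For the last row, take one community with pressure $f$ and constant transmission rates. For every $K$, the equation $(1-s)(\lambda_1+\lambda_2s)=1+Ks$ has a root in $(0,1)$, which gives an endemic equilibrium.

In the middle rows, the upper bounds follow from Proposition~\ref{prop:two}(ii) and Theorem~\ref{thm:energy}. For $\gamma\ge K_0/\eps_0$, Theorem~\ref{thm:waves} gives $K_{\rm dir}\ge\nu\eps_0\gamma$, and also $K_{\rm rec}\ge\eps_0\gamma$ if $\rE>1$. Since $K_{\rm dir}\ge K_{\rm rec}$, it remains to bound $K_{\rm rec}$ below by a multiple of $1+\kappa$. This also covers $\gamma<K_0/\eps_0$.

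Choose $s\in(0,1)$ and $c_0>0$ with $f(s)>(1+c_0)\varphi(s)$. Use constant transmission rates and the common gain $K=c_0(1+\kappa)/3$. Community $1$ has pressure $f(x_1)$, and any others have pressure zero, so the system is reciprocal. Start from $x_1=s$, with all other $x_j$ and all $z_i$ equal to zero. Then $x_1\ge s$ for as long as $Kz_1\le c_0$. For $\kappa\le2$ this always holds, and one community suffices.

For $\kappa>2$, join community $1$ to $n'\ge\kappa$ others by opinion edges of weight $\kappa/n'$, and let $Z=2/(2+\kappa)<1/2$. In the box $z_1\le Z$, $z_j\le Z/2$ $(j\ne1)$, all opinions are negative. On its upper faces,
\[
\gamma\dot z_1\le1-Z-\frac{\kappa Z}2=0,\qquad
\gamma\dot z_j\le\Big(\frac\kappa{n'}-1\Big)\frac Z2\le0.
\]
Hence the box is invariant, and $Kz_1\le KZ\le c_0$ for all time.
\end{proof}

\begin{remark}[Equal weights]
The reciprocal column is unchanged if all $\pi_i$ are required to be equal. The weights in Theorem~\ref{thm:waves}(ii) can be taken to be integers. Replace community $i$ by $\pi_i$ copies, and evaluate $H$ at the mean of each group of copies. The new system has equal weights and contains the old one as an invariant subsystem.
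\end{remark}

\begin{remark}[Larger groups]
Theorem~\ref{thm:main} also holds for polynomial pressures of any order, if $\lambda_2$ bounds the sum of all nonlinear coefficients. Since $x_i^k\le x_i^3$ for $k\ge3$, the inequalities used for the upper bounds remain valid. The quadratic examples belong to this larger class.
\end{remark}

\section{Examples}

For purely higher-order transmission, $\lambda_1=0$, we have $\rF=\lambda_2/4$ and $\rE=\lambda_2/\lambda_{\rm E}$, where
\[
\lambda_{\rm E}=\min_{0<s<1}\frac{3U(s)}{s^3}\approx4.367.
\]
Without feedback, eradication on all networks holds for $\lambda_2<4$. A fixed gain that must work at every time scale can extend this range by only about $9.2\%$ on reciprocal networks, and cannot extend it beyond $4$ on directed networks. At $\lambda_2=4.2$, the gain $352(1+\kappa)$ satisfies \eqref{eq:gain} on every reciprocal network, while the gain needed on directed networks grows linearly with $\gamma$.

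The bistable example of \cite{source} has $\lambda_1=0.7$ and $\lambda_2=4$. For $\kappa=0$, Proposition~\ref{prop:two}(i) shows that a gain of $50$ removes all endemic equilibria and extinguishes all synchronous solutions, whatever $\gamma$ is. However, $\rE\ge F(1/2)/U(1/2)>1.3$. Hence every sufficiently large gain fails on some homogeneous reciprocal network with these degrees, once opinions are slow enough.

\section{Conclusion}

We determined the order of the opinion gain that guarantees eradication of a higher-order SIS epidemic on all networks with bounded weighted degrees. When pairwise transmission is subcritical, a gain independent of the opinion time scale removes the endemic equilibria. Such a gain removes the disease on all reciprocal networks below the equal-area threshold. Above that threshold, and above the fold for directed networks, the gain must grow in proportion to the opinion time scale. These are worst-case statements: the networks in Theorem~\ref{thm:waves} are specially designed and have no opinion exchange. Open questions include the boundary cases $\rF=1$, $\rE=1$, and $\lambda_1=1$, the optimal constants, and the occurrence of such waves on lattices and random hypergraphs.

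\end{document}
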